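\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ph}{\hat{\Pr}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{When Lower Bounds on Probabilities of Causation Suffice for Root Cause Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds and Root Cause Analysis}
\institute{}
\maketitle

\begin{abstract}
Candidate root causes can be ranked by tight lower bounds on their probabilities of causation, but different bounds may come from different causal models. We prove a guarantee for such rankings that holds in every model compatible with the data. Take a binary incident and $n$ finite-valued candidates that are causally ordered and are not confounded with each other or with the incident. Score each candidate by its lower probability of necessity and sufficiency; for a non-binary candidate, the two values compared may depend on earlier candidates. Discarding candidates with scores at most $\tau$ then costs, in guaranteed joint necessity, at most a constant times the sum of their scores divided by $\log(1/\tau)$. This rate is optimal. It implies that some score is at least of order $(\log n)/n$ times the explained variance of the incident. We also characterize the graphs with latent confounders in which a single variable with such a score always exists, and we show that interleaved confounded components can destroy the logarithm.
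\end{abstract}

\section{Introduction}

Probabilities of causation express whether an event would have happened had one of its possible causes been different \cite{Pearl}. They are rarely identified, so the usual output of an analysis is an interval \cite{TianPearl}. Much is now known about how a causal graph narrows these intervals \cite{DHM,MLP} and about how to compute them \cite{Bellot,Zaffalon,ZTB}.

Laurentino et al.\ \cite{Source} recently applied these intervals to Root Cause Analysis (RCA). They bound a probability of causation for every candidate, reduce each interval to a number such as its lower endpoint, and use those numbers to prune and rank explanations of an incident. Their support for this procedure is experimental. It leaves a basic question: {\em what does a list of lower bounds tell us about the model that actually produced the data?}

The difficulty is that a small lower bound only says that a candidate is unimportant in {\em some} model compatible with the data. Each candidate may be excused by a different model, so the candidates we discard might together be responsible for the incident. It might even happen that all candidates are excused.

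Our first contribution limits this effect whenever the candidates are causally ordered and unconfounded. A candidate may be a group of variables with arbitrary confounding inside it. Let $s_j$ be the score of candidate $j$, a tight lower bound on its Probability of Necessity and Sufficiency (PNS) defined in Section~\ref{section:Background}. Keep a set $J$ of candidates, and suppose all others have scores at most $\tau$. We prove that {\em every} compatible model satisfies
\[
\Pr(\text{incident occurs, and restarting $J$ averts it})
\;\ge\; \Gamma-\frac{10\sum_{j\notin J}s_j}{6+\log(1/\tau)},
\]
where $\Gamma$ is the variance of the incident that is explained by the candidates. The constants do not depend on the graph, on the number of candidates or on their cardinalities, and neither monotonicity nor positivity is assumed. The logarithm is optimal. A parallel bound holds for the Probability of Necessity (PN) of binary candidates, under an overlap condition.

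Two consequences follow. If the scores have a bounded sum, then a bounded number of top-ranked candidates accounts for almost all of $\Gamma$. And some candidate always has a score of at least $\Gamma\log(n/\Gamma)/(20n)$. The latter fact extends the influence theorems of Kahn, Kalai and Linial \cite{KKL} and of Bourgain et al.\ \cite{BKKKL} to partially identified models. Those theorems give an influential candidate in each compatible model; we obtain one candidate that is influential in all of them.

Our second contribution concerns latent confounding. We show that a single variable with a positive lower bound is guaranteed exactly when no latent variable has two disjoint directed paths to the incident. We also show that, for any graph in which the incident itself is unconfounded, a pruning bound without the logarithm holds for confounded components. The logarithm can be lost in a quasi-Markovian model whose components have size at most two.

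Section~\ref{section:Background} fixes the terminology and Section~\ref{section:Pruning} proves the pruning bound. Section~\ref{section:RCA} compares it with earlier work and treats confounding. Section~\ref{section:Conclusion} lists what remains open.

\section{Causal Models and Lower Probabilities of Causation}
\label{section:Background}

A {\em Structural Causal Model} (SCM) has a directed acyclic graph with observed {\em endogenous} nodes and latent {\em exogenous} nodes. The exogenous variables are independent roots. Each endogenous variable is a function of its parents, called its {\em mechanism}; a mechanism may ignore some parents. All variables take finitely many values (for exogenous variables this is no restriction \cite{ZTB}). A {\em c-component} is a maximal set of endogenous variables linked through shared exogenous parents. The model is {\em quasi-Markovian} if no variable has two exogenous parents; our positive results do not need this assumption.

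We are given the graph, an {\em input distribution} $\Ph$ over the endogenous variables, and a binary endogenous variable $Y$. The {\em incident} is the event $Y=1$, and $p=\Ph(Y=1)\in(0,1)$. Nodes with no directed path to $Y$ are deleted. An SCM is {\em compatible} if it has the given graph and produces $\Ph$, and we assume that one exists. The {\em tight lower bound} on a quantity is its infimum over compatible SCMs. Logarithms are natural, $z_+=\max(z,0)$, $\log_+z=\log\max(z,1)$ and $[n]=\{1,\dots,n\}$.

\vspace{.5em}
\noindent\textbf{Candidates.}
Let $X_1,\dots,X_n$ be disjoint sets of endogenous variables other than $Y$, each viewed as one variable. We call these {\em candidates} {\em sequential} if the exogenous variables can be split into groups $U_1,\dots,U_{n+1}$ such that, in every SCM with the given graph, composing mechanisms yields equations
\begin{equation}\label{eq:sequential}
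X_t=F_t(X_{<t},U_t)\quad(t\in[n]),\qquad Y=F_{n+1}(X_1,\dots,X_n,U_{n+1}),
\end{equation}
and an intervention on $X_t$ acts on this system by replacing its $t$th equation. Here $X_{<t}=(X_1,\dots,X_{t-1})$.

Without confounding, the individual variables in topological order are sequential. More generally, suppose only that $\{Y\}$ is a c-component. Contract every other c-component to a node, and call the strongly connected components of the resulting graph, other than $\{Y\}$, {\em blocks}. Distinct blocks share no exogenous parent, so the blocks in topological order are sequential.

The {\em risk} is $R=\Ph(Y=1|X_1,\dots,X_n)$, and the {\em explained variance} is $\Gamma=\Var(R)$. If the candidates determine $Y$, then $\Gamma=p(1-p)$.

\vspace{.5em}
\noindent\textbf{Scores.}
For a binary candidate $X_t$ and $x\in\{0,1\}$, recall that
\[
\mathrm{PNS}=\Pr(Y_{X_t=x}=1,Y_{X_t=1-x}=0),\quad
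\mathrm{PN}=\Pr(Y_{X_t=1-x}=0|X_t=x,Y=1).
\]
The {\em score} $s_t$ is the larger of the two tight lower bounds on PNS, one for each $x$. Likewise $\nu_t$ is the largest tight lower bound on PN over the values $x$ for which PN is defined.

For a non-binary candidate we must say which values are compared. A {\em contrast} is a pair $\pi,\pi'$ of maps from values of $X_{<t}$ to values of $X_t$. Its PNS is $\Pr(Y_\pi=1,Y_{\pi'}=0)$, where $Y_\pi$ is the outcome when $X_t$ is set to $\pi(X_{<t})$. The score $s_t$ is then the largest tight lower bound on the PNS of a contrast.

\vspace{.5em}
\noindent\textbf{Restarts.}
For $J\subseteq[n]$, let $U'$ be obtained from $U=(U_1,\dots,U_{n+1})$ by replacing each $U_j$, $j\in J$, with an independent copy. Let $Y^J$ be the outcome produced by $U'$. We say that $J$ is {\em restarted}: each of its candidates is drawn afresh from $\Ph(X_j|X_{<j})$, while all other circumstances are kept. Thus $\Pr(Y^J=0|Y=1)$ is a joint probability of necessity for $J$. Redrawing exogenous variables is the operation behind noise-based RCA \cite{Budhathoki} and counterfactual explainability \cite{GaoZhao}. It targets {\em root} causes, since restarting a variable that merely relays its parents changes nothing. If the candidates determine $Y$, then restarting all of them gives $\Pr(Y=1,Y^J=0)=\Gamma$.

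\section{Pruning with Lower Bounds}\label{section:Pruning}

Without some assumption, lower bounds can miss every cause.

\begin{example}\label{example:Copies}
Let $X_1$ and $X_2$ be the parents of $Y$, and let both be copies of one latent fair bit. Suppose that $Y=X_1=X_2$ in the data. The mechanisms $Y=X_1$ and $Y=X_2$ are both compatible. Hence both variables have lower bound zero, although together they determine the incident. $\Box$
\end{example}

Sequential candidates cannot all be excused in this way, even approximately.

\begin{theorem}\label{theorem:Prune}
Let $X_1,\dots,X_n$ be sequential, let $J\subseteq[n]$ and let $\tau\in(0,1]$.
\begin{enumerate}
\item[(i)] If $s_j\le\tau$ for all $j\notin J$, then every compatible SCM satisfies
\[
\Pr(Y=1,Y^J=0)\;\ge\;\Gamma-\frac{10}{6+\log(1/\tau)}\sum_{j\notin J}s_j .
\]
\item[(ii)] Let $\delta\in(0,1/2]$. Suppose that, for all $j\notin J$, the candidate $X_j$ is binary, $\Ph(X_j=1|X_{<j})\in\{0,1\}\cup[\delta,1-\delta]$, and $\nu_j\le\tau$. Then every compatible SCM satisfies
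\[
\Pr(Y^J=0|Y=1)\;\ge\;\frac{\Gamma}{p}-\frac{10+\log(1/\delta)}{6+\log(1/(p\tau))}\sum_{j\notin J}\nu_j .
\]
\end{enumerate}
\end{theorem}

The proof has two ingredients. The first is an array of numbers that is computed from $\Ph$ alone and that constrains all compatible SCMs. It lets us carry information from one SCM to another. The second is a potential function on such arrays, which produces the logarithm.

\vspace{.5em}
\noindent\textbf{An identified spectrum.}
A {\em history} of length $t$ is a value $h$ of $(X_1,\dots,X_t)$ with positive probability. We write $hx$ for its extension by $x$. For every history $h$ of length $t$ and every $A\subseteq\{t+1,\dots,n\}$ we define $a_h(A)\ge0$ by backward recursion. If $h$ has length $n$, put $a_h(\emptyset)=R(h)$. If $h$ has length $t-1$, draw $X$ from $\Ph(X_t|h)$ and put
\begin{equation}\label{eq:spectrum}
a_h(A)=\E\,a_{hX}(A),\qquad a_h(A\cup\{t\})=\sqrt{\Var\, a_{hX}(A)}
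\end{equation}
for $A\subseteq\{t+1,\dots,n\}$. We call $a_h$ the {\em spectrum} at $h$, and write $a_0$ for the spectrum at the empty history. Note that $a_h(\emptyset)=\Ph(Y=1|h)$.

In a compatible SCM, complete $h$ by running Equations (\ref{eq:sequential}) for the remaining candidates, and let $Z_h=Z_h(U)$ be the risk of the completed history. The completion uses only exogenous groups that are independent of the event $h$. So it has distribution $\Ph(\cdot|h)$, and $\E Z_h=a_h(\emptyset)$.

\begin{lemma}\label{lemma:Spectrum}
For histories $h,h'$ of equal length and any restarted set $J$, every compatible SCM satisfies
\[
\E Z_h^2=\sum_A a_h(A)^2,\qquad
\E[Z_h(U)Z_{h'}(U')]\le\sum_{A:\,A\cap J=\emptyset}a_h(A)\,a_{h'}(A).
\]
\end{lemma}

\begin{proof}
We use backward induction on the length. Both claims are equalities at length $n$. The first claim propagates because
\begin{equation}\label{eq:parseval}
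\E\,a_{hX}(A)^2=a_h(A)^2+a_h(A\cup\{t\})^2 .
\end{equation}
For the second, let $h,h'$ have length $t-1$, and put $X=F_t(h,U_t)$ and $X'=F_t(h',U'_t)$. The pair $(U_t,U'_t)$ is independent of all later pairs. Conditioning on it, the induction hypothesis bounds the left side by the sum of $\E[a_{hX}(A)a_{h'X'}(A)]$ over $A\subseteq\{t+1,\dots,n\}\setminus J$. If $t\in J$, then $X$ and $X'$ are independent, and this term equals $a_h(A)a_{h'}(A)$. If $t\notin J$, we must add a covariance, which is at most $a_h(A\cup\{t\})a_{h'}(A\cup\{t\})$ by the Cauchy--Schwarz inequality. $\Box$
\end{proof}

Since $U_{n+1}$ is independent of the other groups, any two histories $h,h'$ of length $n$ satisfy
\begin{equation}\label{eq:frechet}
\Pr\big(F_{n+1}(h,U_{n+1})=1,\;F_{n+1}(h',U_{n+1})=0\big)\ge(R(h)-R(h'))_+ .
\end{equation}
Let $R'$ be the risk after restarting $J$. As $R$ and $R'$ are identically distributed in $[0,1]$, we get
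\begin{equation}\label{eq:square}
\Pr(Y=1,Y^J=0)\ge\E(R-R')_+=\tfrac12\E|R-R'|\ge\tfrac12\E(R-R')^2 .
\end{equation}
The last expression is $\E R^2-\E[RR']$. Put $B=[n]\setminus J$. Lemma~\ref{lemma:Spectrum} at the empty history gives $\Gamma=\sum_{A\ne\emptyset}a_0(A)^2$ and
\begin{equation}\label{eq:omega}
\Pr(Y=1,Y^J=0)\ge\Gamma-\omega,\qquad\text{where }\;\omega=\sum_{\emptyset\ne A\subseteq B}a_0(A)^2 .
\end{equation}
So we must bound $\omega$, which depends only on $\Ph$ and $J$.

We next connect the spectrum to the scores. For histories $hx$ and $hx'$ of length $t$, define
\[
\lambda_h(x,x')=\inf\E(Z_{hx}-Z_{hx'})_+,\qquad
d(h)=\max_{x,x'}\,[\lambda_h(x,x')+\lambda_h(x',x)],
\]
where the infimum is over compatible SCMs and both completions use the same $U$.

\begin{lemma}\label{lemma:Scores}
We have $d(h)\le1$ and, for all histories $hx,hx'$,
\begin{equation}\label{eq:lipschitz}
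\sum_A\big(a_{hx}(A)-a_{hx'}(A)\big)^2\le d(h),\qquad |a_{hx}(\emptyset)-a_{hx'}(\emptyset)|\le d(h).
\end{equation}
Moreover $\E\,d(X_{<t})\le2s_t$. If $X_t$ is binary and $q_x=\Ph(X_t=x|X_{<t})$, then $\E[q_0q_1\,d(X_{<t})]\le p\,\nu_t$.
\end{lemma}

\begin{proof}
The difference $\E(Z_{hx}-Z_{hx'})_+-\E(Z_{hx'}-Z_{hx})_+$ equals $a_{hx}(\emptyset)-a_{hx'}(\emptyset)$ in every compatible SCM. Hence
\[
\lambda_h(x,x')+\lambda_h(x',x)=\inf\E|Z_{hx}-Z_{hx'}| .
\]
This gives $d(h)\le1$ and the second inequality in (\ref{eq:lipschitz}). By Lemma~\ref{lemma:Spectrum} with $J=\emptyset$, the sum in (\ref{eq:lipschitz}) is at most $\E(Z_{hx}-Z_{hx'})^2\le\E|Z_{hx}-Z_{hx'}|$ in every compatible SCM. This gives the first inequality.

Write $H=X_{<t}$, and let $(\pi(h),\pi'(h))$ attain the maximum in $d(h)$. By (\ref{eq:frechet}), the PNS of this contrast is at least $\E\lambda_H(\pi(H),\pi'(H))$ in every compatible SCM. Adding the same bound for the reversed contrast gives $\E d(H)\le2s_t$. If $X_t$ is binary, the constant contrast $(1,0)$ and its reverse suffice: they attain the maximum when both values are possible after $h$, and otherwise $d(h)=0$.

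Finally, in the binary case put $\lambda_h=0$ when only one value is possible. As $U_t$ is independent of $H$ and of the later groups, (\ref{eq:frechet}) gives
\[
\Pr(X_t=x,Y=1,Y_{X_t=1-x}=0)\ge\E[q_x\lambda_H(x,1-x)]
\]
in every compatible SCM. So the right side is at most $\Ph(X_t=x,Y=1)\,\nu_t$. Sum over $x$ and use $q_0q_1\le q_x$. $\Box$
\end{proof}

\vspace{.5em}
\noindent\textbf{A potential function.}
For a nonempty $A\subseteq[n]$ and a vector $u\in[0,\infty)^n$, let
\[
L_A(u)=\min\Big\{1,\;\sum_{j\in A}2^{|\{k\in A:\,k>j\}|}\,u_j\Big\}.
\]
This function is concave in $u$. Its coefficients sum to less than $2^{|A|}$, which is the coefficient that a new, earlier element would receive. For a nonnegative array $a$ indexed by a family of nonempty sets, define
\[
\Phi(a,u)=\sum_A a(A)^2\log\frac1{L_A(u)}+\frac{\|u\|^2}2,\qquad \Psi(a)=\min_u\Phi(a,u).
\]
Norms are Euclidean, terms with $a(A)=0$ are omitted, and $\log(1/0)=+\infty$. The minimum is finite and is attained, since $\Phi(a,\cdot)$ is lower semicontinuous, coercive, and finite at positive vectors. Informally, $\Psi(a)$ is small when a few candidates meet most of the sets on which $a$ is concentrated. The next lemma says that a minimizer for one array remains nearly optimal for nearby arrays.

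\begin{lemma}\label{lemma:Stable}
Let $u$ minimize $\Phi(b,\cdot)$, and let $a\ge0$ vanish wherever $b$ does. If $\Phi(a,u')<\infty$, then
\[
\Phi(a,u')\ge\Phi(a,u)+\frac{\|u'-u\|^2}2-\sum_{A:\,b(A)>0}(a(A)-b(A))^2\,(3+\log_+z_A),
\]
where $z_A=L_A(u')/L_A(u)$.
\end{lemma}

\begin{proof}
All sums run over sets with $b(A)>0$, for which $L_A(u)>0$. By concavity, $L_A(u+\epsilon(u'-u))\ge L_A(u)(1+\epsilon(z_A-1))$ for $0<\epsilon<1$. Using the minimality of $u$ and letting $\epsilon\to0$, we obtain $\sum_Ab(A)^2(z_A-1)\le\langle u,u'-u\rangle$. Therefore
\[
\Phi(a,u')-\Phi(a,u)\ge\frac{\|u'-u\|^2}2-\sum_A\big[a(A)^2\log z_A-b(A)^2(z_A-1)\big].
\]
It remains to check that, for $\alpha\ge0$ and $\beta>0$, with $0\log0=0$,
\[
\alpha^2\log z-\beta^2(z-1)\le(\alpha-\beta)^2(3+\log_+z).
\]
If $z\ge1$, put $y=\log z$. Since $z-1\ge y+y^2/2$, the left side is at most
\[
(\alpha-\beta)^2y+2\beta(\alpha-\beta)y-\beta^2y^2/2\;\le\;(\alpha-\beta)^2(y+2).
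\]
If $z<1$ and $\alpha\ge\beta$, the left side is at most $(\alpha^2-\beta^2)(z-1)\le0$. If $z<1$ and $r=\alpha/\beta<1$, the left side is largest at $z=r^2$. There, using $\log r\le r-1$, it is at most $\beta^2(1-r)^2(1+2r)\le3(\alpha-\beta)^2$. $\Box$
\end{proof}

\begin{proof}[of Theorem~\ref{theorem:Prune}]
We treat both parts together. Let $t\in B$ and let $h$ have length $t-1$. Choose parameters as follows:
\[
\begin{array}{llll}
\text{part (i):}\quad & \kappa(h)=1/2,\quad & \kappa_0=1/2,\quad & \tau_0=\tau;\\
\text{part (ii):}\quad & \kappa(h)=q_0q_1,\quad & \kappa_0=\delta/2,\quad & \tau_0=p\tau.
\end{array}
\]
In both cases, two independent draws from $\Ph(X_t|h)$ differ with probability at most $2\kappa(h)$, and $\kappa(h)\ge\kappa_0$ whenever $d(h)>0$. Put $c_t=\E[\kappa(X_{<t})d(X_{<t})]$. By Lemma~\ref{lemma:Scores}, $c_t\le s_t$ in part (i) and $c_t\le p\nu_t$ in part (ii). In particular $c_t\le\tau_0$.

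Let $\cA_t$ be the family of nonempty subsets of $B\cap\{t+1,\dots,n\}$. For a history $h$ of length $t$, let $\bar a_h$ be the restriction of $a_h$ to $\cA_t$, and put
\[
\Theta(h)=\Psi(\bar a_h)+3\|\bar a_h\|^2 .
\]
This is zero at length $n$. We bound its expected decrease in one step, and then bound it from below at the empty history.

Fix $t\in[n]$ and a history $h$ of length $t-1$, and draw $X$ from $\Ph(X_t|h)$. Define
\[
b=\E\,\bar a_{hX},\qquad \rho_x=\|\bar a_{hx}-b\|^2,\qquad \rho=\E\rho_X,\qquad v=a_h(\{t\})^2 .
\]
Let $u$ minimize $\Phi(b,\cdot)$, and note that $u_t=0$. Each $\bar a_{hx}$ vanishes wherever $b$ does. So Lemma~\ref{lemma:Stable} applies with $a=\bar a_{hx}$ and with $u'$ a minimizer of $\Phi(\bar a_{hx},\cdot)$. Sums over $A$ in the next two steps run over $A\in\cA_t$ with $b(A)>0$.

\smallskip
\noindent{\em Step 1: a retained candidate.}
If $t\in J$, then $\bar a_h=b$. As $L_A\le1$, we have $\log_+z_A\le\log(1/L_A(u))$. Insert this in Lemma~\ref{lemma:Stable} and average over $X$. Since $\E[\bar a_{hX}(A)^2-(\bar a_{hX}(A)-b(A))^2]=b(A)^2$, the result is
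\[
\E\Psi(\bar a_{hX})\ge\Phi(b,u)-3\rho=\Psi(b)-3\rho .
\]
Also $\E\|\bar a_{hX}\|^2=\|b\|^2+\rho$. Hence $\Theta(h)\le\E\Theta(hX)$.

\smallskip
\noindent{\em Step 2: a discarded candidate.}
Let $t\in B$, and write $d=d(h)$ and $\kappa=\kappa(h)$. A variance is half the mean squared distance between two independent draws. This fact, convexity and (\ref{eq:lipschitz}) give
\begin{equation}\label{eq:local}
\rho+v\le\kappa d,\qquad v\le\kappa d^2,\qquad \rho_x\le d .
\end{equation}
If $d=0$, then every $\bar a_{hx}$ equals $b$, and $\bar a_h$ is $b$ padded with zeros. So $\Theta(h)=\E\Theta(hX)$.

Suppose $d>0$. Let $\sigma=\sqrt{\kappa d}\le1$, and let $\tilde u$ be $u$ with its $t$th coordinate raised to $\sigma$. Put $\eta=\|u'-u\|$. Passing from $u$ to $u'$ raises the sum inside $L_A$ by at most $2^{|A|}\eta$. Passing from $L_A(u)$ to $L_{A\cup\{t\}}(\tilde u)$ raises it by exactly $2^{|A|}\sigma$. Thus $L_A(u')\le\max(1,\eta/\sigma)\,L_{A\cup\{t\}}(\tilde u)$, and
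\[
\log_+z_A\le\log\frac{L_{A\cup\{t\}}(\tilde u)}{L_A(u)}+\log_+\frac\eta\sigma .
\]
Maximizing over $\eta\ge0$ shows that
\[
\rho_x\log_+\frac\eta\sigma-\frac{\eta^2}2\;\le\;\frac{\rho_x}2\log_+\frac{\rho_x}{\sigma^2}\;\le\;\frac{\rho_x}2\log\frac1\kappa .
\]
Insert these two bounds in Lemma~\ref{lemma:Stable} and average over $X$. By (\ref{eq:spectrum}) and (\ref{eq:parseval}),
\begin{align*}
\E\Psi(\bar a_{hX})\ge{}&\sum_Aa_h(A)^2\log\frac1{L_A(u)}+\sum_Aa_h(A\cup\{t\})^2\log\frac1{L_{A\cup\{t\}}(\tilde u)}\\
&+\frac{\|u\|^2}2-3\rho-\frac\rho2\log\frac1\kappa\\
={}&\Phi(\bar a_h,\tilde u)-v\log\frac1\sigma-\frac{\sigma^2}2-3\rho-\frac\rho2\log\frac1\kappa .
\end{align*}
The equality uses that $\cA_{t-1}$ consists of $\{t\}$ and the sets $A$ and $A\cup\{t\}$ with $A\in\cA_t$. Now $\Phi(\bar a_h,\tilde u)\ge\Psi(\bar a_h)$ and $\|\bar a_h\|^2=\E\|\bar a_{hX}\|^2+v$. Therefore
\begin{align*}
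\Theta(h)-\E\Theta(hX)&\le(\rho+v)\Big(3+\frac12\log\frac1\kappa\Big)+\frac{\kappa d}2+\frac v2\log\frac1d\\
&\le\kappa d\,\Big(3.7+\frac12\log\frac1{\kappa_0}\Big),
\end{align*}
by (\ref{eq:local}) and $d\log(1/d)\le1/e$. Averaging Steps 1 and 2 over histories and summing over $t$, we get
\begin{equation}\label{eq:upper}
\Psi(\bar a_0)+3\omega\le\Big(3.7+\frac12\log\frac1{\kappa_0}\Big)\sum_{t\in B}c_t .
\end{equation}

\smallskip
\noindent{\em Step 3: the empty history.}
For $j\in B$ and a history $h$ of length less than $j$, put $I_j(h)=\sum_{A\ni j}\bar a_h(A)^2$. At length $j-1$ this is the quantity $\rho+v$ of (\ref{eq:local}). At smaller lengths, (\ref{eq:parseval}) gives $I_j(h)\le\E I_j(hX)$. So its value $I_j$ at the empty history satisfies $I_j\le c_j\le\tau_0$.

Let $u$ now minimize $\Phi(\bar a_0,\cdot)$. Multiplying $u_j$ by $1-\epsilon$ multiplies $L_A(u)$ by at least $1-\epsilon$ if $j\in A$, and leaves it unchanged otherwise. Minimality and $\epsilon\to0$ give $u_j^2\le I_j$. Thus $L_A(u)\le2^{|A|}\sqrt{\tau_0}$ for all $A\in\cA_0$. As $\sum_A|A|\,\bar a_0(A)^2=\sum_{j\in B}I_j$, we find
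\[
\Psi(\bar a_0)\ge\frac\omega2\log\frac1{\tau_0}-(\log2)\sum_{j\in B}c_j .
\]
Together with (\ref{eq:upper}), this yields
\[
\omega\,\Big(6+\log\frac1{\tau_0}\Big)\le\Big(8.8+\log\frac1{\kappa_0}\Big)\sum_{j\in B}c_j .
\]
Since $8.8+\log2<10$, both parts follow from (\ref{eq:omega}). $\Box$
\end{proof}

To use Theorem~\ref{theorem:Prune} we need only {\em upper} estimates of the discarded scores. For a binary candidate, it is enough to exhibit, for each of the two directions, one compatible SCM with a small PNS. In other words, feasible points of the multilinear programs in \cite{Source} suffice, and global optima are not required. These points may differ from candidate to candidate; the conclusion still covers every compatible SCM.

\begin{corollary}\label{corollary:Top}
Let $X_1,\dots,X_n$ be sequential with $\Gamma>0$, and put $\bar s=\sum_js_j$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, there is a set $J$ of at most $\bar s\,e^{10\bar s/\epsilon}$ top-ranked candidates such that $\Pr(Y=1,Y^J=0)\ge\Gamma-\epsilon$ in every compatible SCM.
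\item[(ii)] Some candidate has score at least $\Gamma\log(n/\Gamma)/(20n)$.
\item[(iii)] If all candidates are binary and satisfy the condition on $\delta$ in Theorem~\ref{theorem:Prune}, then
\[
\max_j\nu_j\ge\frac\Gamma p\cdot\frac{\log(n/\Gamma)}{2n\,(10+\log(1/\delta))}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\tau=e^{-10\bar s/\epsilon}$ and $J=\{j:s_j>\tau\}$. For (ii), take $J=\emptyset$, so that $Y^J=Y$. The theorem shows that $\tau=\max_js_j$ is positive and that $\Gamma\log(1/\tau)\le K\tau$ with $K=10n$. The number $y=K\tau/\Gamma$ then satisfies $2y\ge y+\log y\ge\log(K/\Gamma)\ge\log(n/\Gamma)$, as required. For (iii), repeat this with $p\max_j\nu_j$ in place of $\tau$ and with $K=(10+\log(1/\delta))n$. $\Box$
\end{proof}

The logarithm cannot be improved, as the tribes function of Ben-Or and Linial \cite{BenOrLinial} shows.

\begin{example}\label{example:Tribes}
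Split $n=mw$ independent fair root bits into $m$ groups of size $w\ge2$, with $\theta=m2^{-w}\le1/2$. Let $Y=1$ when some group consists entirely of ones. Then $3\theta/4\le p\le\theta$, so $3\theta/8\le\Gamma\le\theta$. A bit matters only if the rest of its group equals one, so all scores are at most $\tau=2^{1-w}$. Hence
\[
\bar s\le n\tau=2\theta w\le\tfrac{16}3\,\Gamma w=O(\Gamma\log(1/\tau)).
\]
Taking $J=\emptyset$, we see that the denominator in Theorem~\ref{theorem:Prune}(i) cannot grow faster than $\log(1/\tau)$. As $w=\log_2(m/\theta)\le\log_2(n/\Gamma)$, Corollary~\ref{corollary:Top}(ii) is also attained up to a constant factor. $\Box$
\end{example}

Large domains do require contrasts that depend on earlier candidates. Take $2m$ independent uniform roots with $m$ values each, and let $Y=1$ when $X_{2i-1}=X_{2i}$ for some $i$. Then $\Gamma$ stays bounded away from zero as $m$ grows, but every constant contrast has PNS at most $1/m$.

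\section{Lower Bounds in Root Cause Analysis}\label{section:RCA}

We now place these results among earlier ones, and ask how far they extend under latent confounding.

\subsection{Earlier Guarantees: A Short Overview}

Work on probabilities of causation mostly treats one query at a time \cite{DHM,MLP,TianPearl}. Recent contributions define and identify a probability of root cause \cite{Lu}, or give sharp bounds on attribution from a complete factual record \cite{ZhouSun}. Closest to our conclusion is the work of Gao and Zhao \cite{GaoZhao}, who measure the importance of a set of variables by redrawing its noise. They note that this quantity is only partially identified, and they identify it under comonotonicity. Expression (\ref{eq:omega}) bounds it without that assumption. We know of no earlier result that derives a joint guarantee like Theorem~\ref{theorem:Prune} from the separate lower bounds of the discarded candidates.

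For independent inputs, the subject is the theory of influences. Some coordinate of a Boolean function $f$ has influence at least of order $\Var(f)(\log n)/n$, on the cube \cite{KKL} and on general product spaces \cite{BKKKL}. If all influences are at most $\tau$, their sum is at least of order $\Var(f)\log(1/\tau)$ \cite{FriedgutKalai,Keller}. For finite product spaces these facts are special cases of Theorem~\ref{theorem:Prune}(i) with $J=\emptyset$, since the score of a coordinate is at most its influence. Corollary~\ref{corollary:Top}(i) is modeled on Friedgut's junta theorem \cite{Friedgut}. It asserts joint necessity rather than approximation by a function of $J$; the latter fails for large domains \cite{Hatami}. Recent work on influential coalitions also assumes independent inputs \cite{CG}. Extensions to dependent inputs use other notions of influence and assume monotone measures \cite{GrahamGrimmett}, or mixing and bounded degree \cite{KLMM}.

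Two earlier ideas guided our proof. Falik and Samorodnitsky \cite{FS} derived influence inequalities from a martingale decomposition and an entropy estimate. And $\Psi$ is a regularized version of a log-optimal portfolio problem, with Lemma~\ref{lemma:Stable} in the role of the bound of Barron and Cover on the value of side information \cite{BarronCover}.

\subsection{A Criterion: When a Single Variable Can Be Blamed}

Blocks may contain many variables. When can we insist on a single one? Call an exogenous variable a {\em latent fork} if it has two distinct directed paths to $Y$ that share only their endpoints. Example~\ref{example:Copies} contains one, and this is the only obstruction.

\begin{theorem}\label{theorem:Fork}
Suppose the graph has $n\ge1$ endogenous variables besides $Y$. Let $\Gamma$ be the variance of the probability of the incident given the endogenous parents of $Y$.
\begin{enumerate}
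\item[(i)] If there is no latent fork, then the graph determines a sequential family of single variables that includes all endogenous parents of $Y$. For every input distribution with $\Gamma>0$, one of these variables has score at least $\Gamma\log(n/\Gamma)/(20n)$.
\item[(ii)] If there is a latent fork, then for every $p\in(0,1)$ there is an input distribution over binary variables with $\Gamma=p(1-p)$ such that, for every variable other than $Y$, the tight lower bound on every PNS and on every defined PN is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Say that $D$ {\em dominates} $W$ if $D\notin\{W,Y\}$ and $D$ lies on every directed path from $W$ to $Y$. An {\em outlet} is an endogenous variable other than $Y$ that has no dominator. Every endogenous parent of $Y$ is an outlet.

The dominators of a node lie on a common path, and by acyclicity each of them is dominated by the later ones. Domination is transitive, so the last dominator is an outlet, and it is the only outlet among them. Define the {\em region} of an outlet as the outlet together with the nodes it dominates. The regions are disjoint and cover the endogenous variables other than $Y$.

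Consider an exogenous variable. If it is a parent of $Y$, then it has no other child, as it would otherwise be a latent fork. If it is not a parent of $Y$, then it has a dominator by Menger's theorem, so it lies in a region.

If an outlet $D$ dominates $W$, then every child of $W$ is $D$ or is dominated by $D$. Edges therefore leave a region only from its outlet. Consequently each outlet is a function of the exogenous variables in its region and of outlets that are its ancestors. So the outlets, in topological order, are sequential, with $U_{n+1}$ formed by the exogenous parents of $Y$. They include the endogenous parents of $Y$, so their explained variance is $\Gamma$. There are at most $n$ outlets, and $\log(x/\Gamma)/x$ decreases for $x\ge1$ because $\Gamma\le1/4$. Now apply Corollary~\ref{corollary:Top}(ii).

(ii) Let the latent fork be a bit that equals one with probability $p$. Let every inner node of its two paths copy its predecessor on the path, and set the remaining endogenous variables other than $Y$ to zero. Define two SCMs by letting $Y$ copy its predecessor on the first path or on the second. They produce the same input distribution. At least one path has an inner node, so $Y$ equals one of its endogenous parents with probability one, and $\Gamma=p(1-p)$. Any endogenous variable other than $Y$ avoids one of the two paths. In the corresponding SCM, no intervention on that variable changes $Y$. $\Box$
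\end{proof}

Among the three microservice models of \cite{Source}, the first and third have no latent fork. In the second, HeavyTraffic is a latent fork, since it reaches the outage through the error branch and through the thread branch. On that graph, a ranking of single variables by lower bounds can be entirely uninformative. In all three models the blocks are just the c-components. Hence Theorem~\ref{theorem:Prune}(i) covers all their variables, including those far upstream, once the one confounded pair is treated as a single candidate.

\subsection{The Limits: Interleaved Confounding}

In general, c-components are interleaved: one may affect another and be affected by it in turn. We can still use them as candidates without merging them into blocks. Order the endogenous variables other than $Y$ topologically as $V_1,\dots,V_N$. A {\em policy} for a c-component $C$ sets each $V_t\in C$ as a function of $V_{<t}$. Let $s_C$ be the largest tight lower bound on $\Pr(Y_\pi=1,Y_{\pi'}=0)$ over pairs of policies for $C$. Restarting $C$ means redrawing its exogenous parents. Here $R=\Ph(Y=1|V_1,\dots,V_N)$ and $\Gamma=\Var(R)$.

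\begin{theorem}\label{theorem:Components}
Suppose $\{Y\}$ is a c-component, and split the other c-components into a retained set $J$ and a discarded set $B$. Then every compatible SCM satisfies
\[
\Pr(Y=1,Y^J=0)\ge\Gamma-\frac23\sum_{C\in B}s_C .
\]
\end{theorem}

\begin{proof}
We use the observation behind Tian's factorization \cite{Tian}. The event $V_{<t}=h$ is an intersection of events, each involving the exogenous parents of one c-component. These groups of exogenous variables therefore remain independent given $h$. So $V_t$ keeps the conditional distribution $\Ph(V_t|h)$ if we also condition on the exogenous parents of other components. It also keeps it if another component follows a policy that uses only values of positive conditional probability. The same holds for $Y$.

Put $\Delta_t=\E[Y|V_{\le t}]-\E[Y|V_{<t}]$ and $\Gamma_C=\sum_{V_t\in C}\E\Delta_t^2$, so that $\sum_C\Gamma_C=\Gamma$. Let $M$ be the sum of $\Delta_t$ over the variables in retained components, and let $U_B$ collect the exogenous parents of discarded components. By the first paragraph, $\E[M|U_B]=0$. Hence
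\[
\E M^2=\E[RM]=\E\big[(R-\E[R|U_B])\,M\big],
\]
and the Cauchy--Schwarz inequality gives $\E\Var(R|U_B)\ge\E M^2$. Inequality (\ref{eq:square}) still applies because $Y$ is unconfounded, and its right side is $\E\Var(R|U_B)$. Thus $\Pr(Y=1,Y^J=0)\ge\Gamma-\sum_{C\in B}\Gamma_C$.

It remains to show that $s_C\ge3\Gamma_C/2$. Consider the two randomized policies that multiply $\Ph(V_t|V_{<t})$ by $1\pm\Delta_t$ for every $V_t\in C$. They are valid, since $|\Delta_t|\le1$ and $\Delta_t$ has conditional mean zero. Under them, $V_{<t}$ has density $D_t^\pm=\prod(1\pm\Delta_r)$ with respect to $\Ph$, where the product is over $r<t$ with $V_r\in C$. Increments $\Delta_t$ with $V_t\notin C$ keep mean zero, so
\[
\E^+Y-\E^-Y=\sum_{V_t\in C}\E\big[(D_t^++D_t^-)\,\Delta_t^2\big].
\]
With $r$ ranging over the same indices,
\[
D_t^++D_t^-\ge2\sqrt{\textstyle\prod(1-\Delta_r^2)}\ge2\big(1-\textstyle\sum\Delta_r^2\big).
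\]
Moreover $\sum_{t>r}\E[\Delta_t^2|V_{\le r}]=\Var(R|V_{\le r})\le1/4$. Therefore $\E^+Y-\E^-Y\ge2(\Gamma_C-\Gamma_C/4)$. The randomized policies are mixtures of deterministic ones, so some deterministic pair has $\E Y_\pi-\E Y_{\pi'}\ge3\Gamma_C/2$. This difference is the same in all compatible SCMs, and it is at most $\Pr(Y_\pi=1,Y_{\pi'}=0)$. $\Box$
\end{proof}

This proof bounds the scores through average effects alone. Our last example shows that average effects cannot deliver the logarithm of Theorem~\ref{theorem:Prune}, and that interleaving can remove it.

\begin{example}\label{example:Address}
Let $m=2^k$. The variables are, in order, address bits $S=(S_1,\dots,S_k)$, auxiliary bits $P_e$, and data bits $T_e$, where $e$ runs through $\{0,1\}^k$ lexicographically. Every variable, including $Y$, has all earlier variables as parents. Under $\Ph$ all these bits are independent and fair, and $Y=T_S$. Hence $\Gamma=1/4$.

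First suppose there is no confounding. Given all earlier variables, the average effect of $S_i$ or $P_e$ is zero, and that of $T_e$ is the indicator of $S=e$. So the Tian--Pearl lower bounds on PNS, even stratified by all non-descendants \cite{MLP}, are at most $1/m$. In contrast, every address bit has score at least $1/4$. To see this, let $h$ be a value of $S_{<i}$. If $A\ne\emptyset$ and $a_{hx}(A)>0$, then the last element of $A$ is a data bit whose address begins with $hx$. So the spectra at $h0$ and $h1$ overlap only at $\emptyset$. Lemma~\ref{lemma:Spectrum} gives $\E[Z_{h0}Z_{h1}]\le1/4$, and thus $\mathrm{PNS}\ge1/2-1/4$.

Now let $P_e$ and $T_e$ share an exogenous parent $(\xi_e,\zeta_e)$, a pair of independent fair bits. The model is quasi-Markovian, with c-components of size at most two. In the {\em default} SCM, the address bits ignore their endogenous parents, $P_e=\xi_e$ and $T_e=\zeta_e$. There a policy for $\{P_e,T_e\}$ matters only if $S=e$, so this component has score at most $1/m$.

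Next fix $i$. Pair each address $e$ whose $i$th bit is zero with the address $e'$ obtained by flipping that bit, and modify the default SCM as follows:
\[
\begin{array}{ll}
\text{if }S=e:\quad & T_e=\zeta_e\oplus P_{e'};\\
\text{if }S=e':\quad & P_{e'}=\zeta_{e'},\quad T_{e'}=\xi_{e'}\oplus T_e .
\end{array}
\]
Each mechanism uses only earlier variables and its own exogenous parent. For each address, the map $(\xi,\zeta)\mapsto(P,T)$ is a bijection, so this SCM is compatible. Under both addresses, $Y=\zeta_e\oplus\xi_{e'}$. Hence $S_i$ has score zero.

All scores are now at most $1/m$ and their sum is at most one, while $\Gamma=1/4$. So the factor $2/3$ in Theorem~\ref{theorem:Components} cannot be replaced by one that vanishes with the largest discarded score. Yet the theorem of Bourgain et al.\ \cite{BKKKL} applies to the independent exogenous variables of each compatible SCM. Influence in each separate model therefore does not imply Corollary~\ref{corollary:Top}(ii). $\Box$
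\end{example}

\section{Conclusion}\label{section:Conclusion}

We have shown that, for sequential candidates, lower bounds on probabilities of causation support conclusions about every compatible model, although each bound may come from a different one. The cost of discarding candidates is at most a constant times the sum of their scores divided by a logarithm, and that rate is optimal.

Under confounding, a single variable can always be blamed exactly when the graph has no latent fork. If the incident is unconfounded, then blocks retain the full guarantee, and c-components retain it without the logarithm.

These are population-level statements about sets of candidates, and they take the input distribution as exact. They do not validate a particular score for causal paths, such as the one in \cite{Source}. Guarantees for paths, and for input distributions estimated from finite samples, are natural next steps.

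\end{document}
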